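# DERIVATIVE TESTS FOR CONVEXITY ON ORDERED FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamseddine and Zeidan stated a first and a second derivative test for convexity on a class of complete non-Archimedean fields. Both concern derivate differentiable functions whose first order Taylor remainder has constant sign. We show that the first test holds on every ordered field, whereas the second fails on every non-Archimedean one: it holds exactly on the subfields of $\mathbb R$ that meet every nonempty perfect set. More generally, for functions whose divided differences of a fixed order $m\ge2$ have constant sign, we find all ordered fields on which convexity of order $k$ can be read from the $j$th derivative, $1\le j\le k$. Exactly four classes of fields occur. The positive results rest on a mean value inequality for such functions that is valid in every ordered field.

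## 1. INTRODUCTION

Let $K$ be an ordered field, and let $I\subset K$ be an interval with endpoints $a<b$ in $K$, which may or may not belong to $I$. We write $f[x_0,\dots,x_n]$ for the divided difference of $f$ at distinct nodes.

**Definition 1.1.** A function $f:I\to K$ is *$n$-convex* if all its divided differences of order $n$ are nonnegative. It is *$n$-definite* if $f$ or $-f$ is $n$-convex. For $x,y\ge0$ in $K$, the notation $x\ll y$ means that $nx<y$ for every $n\in\mathbb N$. An element $x$ is *infinitely small* if $|x|\ll1$, and *limited* if $|x|\le n$ for some $n\in\mathbb N$.

Higher order convexity goes back to Hopf and Popoviciu [9]. The cases $n=0,1,2$ give the nonnegative, the nondecreasing and the convex functions.

We take derivate differentiability from Shamseddine and Zeidan [14]. Lipschitz constants are elements of $K$, and limits refer to the order topology. A Lipschitz function $f:I\to K$ is *derivate differentiable* if, for each $x\in I$, the function $y\mapsto f[x,y]$ extends to a Lipschitz function $F_{1,x}$ on $I$, its *derivate function* at $x$. It is $n$-times derivate differentiable if it is $(n-1)$-times so and every $F_{n-1,x}$ is derivate differentiable. The derivate function of $F_{n-1,x}$ at $x$ is then denoted by $F_{n,x}$, and $f^{(n)}(x)=n!\,F_{n,x}(x)$. These definitions give

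$$f(y)=\sum_{i=0}^n\frac{f^{(i)}(x)}{i!}(y-x)^i+r_n(x,y)(y-x)^{n+1}\qquad(y\ne x),\tag{1.1}$$

with $r_n(x,\cdot)$ bounded for each $x$. Consequently,

$$f^{(n)}(x)=n!\lim_{h\to0}f[x,x+h,\dots,x+nh].\tag{1.2}$$

The fields studied in [14], which we denote by $\mathcal N$, are the Cauchy complete non-Archimedean ordered extensions of $\mathbb R$ with Archimedean skeleton group. The Levi-Civita field is an example. In that paper it is shown that neither monotonicity of $f'$ nor nonnegativity of $f''$ implies convexity. Its Propositions 4.3 and 4.5 assert that both implications are restored by the condition $r_1(x,y)r_1(z,w)\ge0$. By the tangent line criterion [14, Proposition 2.9], this condition says that $f$ is 2-definite. The two propositions therefore belong to the following family.

**Definition 1.2.** Let $1\le j\le k$ and $m\ge2$. The *test* $T(j,k,m)$ holds on $K$ if, for every interval $I$, every $m$-definite, $j$-times derivate differentiable $f:I\to K$ whose derivative $f^{(j)}$ is $(k-j)$-convex is itself $k$-convex.

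The two implications above are $T(1,2,2)$ and $T(2,2,2)$. Our main result gives the exact range of every test. Archimedean fields are identified with subfields of $\mathbb R$.

**Theorem 1.3.** *Let $K$ be an ordered field, and let $1\le j\le k$ and $m\ge2$.*

1. *If $j<m$ and $k\le m$, then $T(j,k,m)$ holds on $K$.*
2. *If $j<m$ and $k>m$, it holds if and only if $K$ is Archimedean.*
3. *If $j=k=m$, it holds if and only if $K$ is Archimedean and meets every nonempty perfect subset of $\mathbb R$.*
4. *If $j\ge m$ and $k>m$, it holds if and only if $K=\mathbb R$.*

The four cases are exhaustive, and the four classes of fields are distinct (Remark 4.5). In particular, [14, Proposition 4.5] is false as stated. On every $\mathcal N$ we construct an infinitely often derivate differentiable, strictly concave function with $f''\equiv0$. On the other hand, the second derivative test is true on all ordered fields once the sign condition is placed on divided differences of any one order $m\ge3$. In Section 5 we also find the exact order up to which, for $m$-definite functions, the first nonvanishing conventional derivative determines the local sign of $f(x)-f(x_0)$.

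Earlier mean value theorems beyond $\mathbb R$ include the algebraic one of Lombardi and Roy for polynomials over any ordered field [5], the one for analytic functions on the Levi-Civita field [12], and local versions under uniform differentiability assumptions [1]; see also [13]. The inequality proved in Section 2 is global, and it needs neither an algebraic or analytic description of the function nor completeness of the field. Many theorems of calculus are known to characterize either $\mathbb R$ or the Archimedean fields [2, 3, 10]. We know of no earlier one that singles out the class in Theorem 1.3(3).

**Remark 1.4.** Three elementary facts will be used without comment. A function whose divided differences of order $n$ all vanish is a polynomial over $K$ of degree less than $n$. Adding such a polynomial preserves $n$-convexity. A continuous function that is $n$-convex on the interior of $I$ is $n$-convex on $I$. Because of the last fact, it suffices to prove the tests on open intervals, which we denote by $J$.

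## 2. A MEAN VALUE INEQUALITY

In this section $K$ is an arbitrary ordered field. Here and below, the unqualified word "differentiable" has its conventional meaning.

Let $f$ be $m$-definite on $I$, with $m\ge2$, and let $Z\subset I$ consist of $m-2$ points. Newton's interpolation formula gives

$$f=q+wF\ \text{ on } I\setminus Z,\qquad w(x)=\pm\prod_{z\in Z}(x-z),\qquad F(x)=\pm f[Z,x],\tag{2.1}$$

where $q$ has degree less than $m-2$ and interpolates $f$ on $Z$. Since $F[x,y,z]=\pm f[Z,x,y,z]$, we can choose the common sign so that $F$ is 2-convex on $I\setminus Z$.

**Lemma 2.1.** *Let $m\ge1$, and let $f:J\to K$ be $m$-convex and differentiable. Then $f'$ is $(m-1)$-convex.*

*Proof.* Let $x_1<\dots<x_m$, and let $h>0$ be small. Moving the nodes one at a time gives

$$f[x_1+h,\dots,x_m+h]-f[x_1,\dots,x_m]=h\sum_{i=1}^m f[x_1,\dots,x_i,x_i+h,\dots,x_m+h]\ge0.$$

Divide by $h$ and let $h\to0$. ∎

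**Lemma 2.2.** *Let $m\ge2$, let $u:J\to K$ be $m$-definite and differentiable, and let $x\in J$ and $n\ge1$. If $u(y)=o(|y-x|^n)$ as $y\to x$, then $u'(y)=o(|y-x|^{n-1})$.*

*Proof.* We claim that there is $C\in\mathbb N$, depending only on $m$, such that

$$|u'(y)|\le \frac Ch\max_{-1\le i\le m-1}|u(y+ih)|$$

whenever $h>0$ and the points involved lie in $J$. After an affine change of variable, $y=0$ and $h=1$. Apply (2.1) to $u$ with $Z=\{1,\dots,m-2\}$. Then $F[-1,0]\le F'(0)\le F[0,m-1]$. These two bounds, as well as $F(0)$ and $q'(0)$, are fixed rational combinations of $u(-1),\dots,u(m-1)$. Since $u'=q'+w'F+wF'$ at $0$, the claim follows. Now take $h=|y-x|$. ∎

**Proposition 2.3.** *Let $m\ge2$, and let $f:J\to K$ be $m$-definite and $j$-times derivate differentiable. Suppose that $j<m$, or that $j=m$ and $f^{(m)}\equiv0$. Then $f$ is $j$-times differentiable, and the two kinds of derivatives agree.*

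*Proof.* Let $P_x$ be the polynomial in (1.1) with $n=j$. Its degree is less than $m$. Write $D$ for conventional differentiation. We show by induction on $i<j$ that $D^if$ exists and that, for each $x$, the function $u=D^if-P_x^{(i)}$ vanishes at $x$ and is $o(|y-x|^{j-i})$.

For $i=0$ this follows from (1.1). If it holds for $i$, then $D^if$ is differentiable at every $x$, with derivative $P_x^{(i+1)}(x)=f^{(i+1)}(x)$. This finishes the proof when $i+1=j$. Otherwise $m-i\ge2$, and $u$ is $(m-i)$-definite by Lemma 2.1. Lemma 2.2 then gives the statement for $i+1$. ∎

The next theorem is the main step. Riemann sums need not converge in $K$, so we only make their error small relative to finitely many values of the function.

**Theorem 2.4.** *Let $a<b$ in $K$ and $m\ge2$. If $f:[a,b]\to K$ is $m$-definite and differentiable with $f'\ge0$, then $f$ is nondecreasing.*

*Proof.* It is enough to show that $f(a)\le f(b)$. We may assume that $[a,b]=[0,1]$ and $f(0)=0$. Put $t_i=i/m$ for $0\le i\le m$. If all $f(t_i)$ vanish, we are done. Otherwise rescale $f$ so that $\max_i|f(t_i)|=1$. The constants below, including those in $O(\cdot)$, are natural numbers depending only on $m$.

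Apply (2.1) with $Z=\{t_2,\dots,t_{m-1}\}$. The coefficients of $q$ and $w$ and the values $F(0),F(t_1),F(1)$ are $O(1)$. By convexity, $F\le\max\{F(0),F(1)\}$. To the right of $t_1$, the function $F$ lies above its secant through $0$ and $t_1$; to the left, it lies above its secant through $t_1$ and $1$. Hence $F=O(1)$ on $[0,1]\setminus Z$.

Let $N$ be a multiple of $m$, and divide $[0,1]$ into cells $[x,y]$ of length $h=1/N$. At most $2m$ cells have an endpoint in $Z$. On these cells $w=O(h)$, so $f(y)-f(x)=O(h)$.

On every other cell, $w$ has constant sign and

$$hF'(x)\le F(y)-F(x)\le hF'(y).$$

Put $(c,e)=(x,y)$ if $w>0$ on the cell, and $(c,e)=(y,x)$ if $w<0$. In both cases $w(c)(F(y)-F(x))\ge hw(c)F'(c)$. Therefore

$$\begin{aligned}
f(y)-f(x)&=q(y)-q(x)+w(c)\bigl(F(y)-F(x)\bigr)+\bigl(w(y)-w(x)\bigr)F(e)\\
&\ge hf'(c)+hw'(c)\bigl(F(e)-F(c)\bigr)-C_1h^2\\
&\ge -C_2h\,|F(y)-F(x)|-C_1h^2 .
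\end{aligned}$$

Along the grid points outside $Z$, the convex function $F$ is first nonincreasing and then nondecreasing. So the sum of $|F(y)-F(x)|$ over these cells is $O(1)$. Adding the estimates for the cells between $t_i$ and $t_l$, we get

$$f(t_l)-f(t_i)\ge -C_3/N\qquad(i\le l).$$

Choose $N\ge2C_3$. Then $f(t_i)\ge-1/2$ for all $i$, and the normalization forces $f(t_i)=1$ for some $i$. Hence $f(1)\ge1/2>f(0)$. ∎

The classical passage from Rolle's theorem to divided differences (see, for instance, [6, Chapter 2]) now works with inequalities.

**Corollary 2.5 (Mean Value Inequality).** *Let $1\le j\le k<m$, and let $f:J\to K$ be $m$-definite and $j$-times differentiable. For any $x_0<\dots<x_k$ in $J$, there are $y_0<\dots<y_{k-j}$ in $(x_0,x_k)$ with*

$$f^{(j)}[y_0,\dots,y_{k-j}]\le\frac{k!}{(k-j)!}\,f[x_0,\dots,x_k].$$

*There are also such points for which the reverse inequality holds. Moreover, if $f^{(j)}$ is a polynomial of degree less than $m-j$, then $f$ is a polynomial of degree less than $m$.*

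*Proof.* For the inequalities, Lemma 2.1 and induction reduce us to $j=1$. Let $P$ be the polynomial of degree at most $k$ interpolating $f$ at the nodes. Then $u=f-P$ is $m$-definite and vanishes at the nodes. If $u'>0$ throughout $(x_i,x_{i+1})$, Theorem 2.4 and continuity would give $u\equiv0$ there, which is absurd. The same holds for $u'<0$.

We can thus choose $y_i\in(x_i,x_{i+1})$ with $(-1)^{k-1-i}u'(y_i)\le0$. Then $u'[y_0,\dots,y_{k-1}]\le0$, while $P'[y_0,\dots,y_{k-1}]=kf[x_0,\dots,x_k]$. This proves the inequality, and applying it to $-f$ gives the reverse one.

For the last assertion, subtract a polynomial of degree less than $m$ with the same $j$th derivative, and use both inequalities with $k=j$. ∎

*Proof of Theorem 1.3(1).* By Proposition 2.3, the derivatives are conventional ones. If $k<m$, Corollary 2.5 applies. If $k=m$, only the case in which $-f$ is $m$-convex needs attention. Then $-f^{(j)}$ is $(m-j)$-convex by Lemma 2.1, and so is $f^{(j)}$ by hypothesis. Thus $f^{(j)}$ is a polynomial of degree less than $m-j$. By Corollary 2.5, $f$ is a polynomial of degree less than $m$, and hence is $m$-convex. ∎

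## 3. COUNTEREXAMPLES ON NON-ARCHIMEDEAN FIELDS

We begin with two lemmas valid in every ordered field. For $n\ge0$, let $\mathcal E_n$ consist of the Lipschitz functions $g:[0,1]\to K$ that, near each point $x$, have the form

$$g(y)=R(y)+(y-x)_+^{n+1}S(y),$$

where $R,S$ are rational functions over $K$ without a pole at $x$. Here $t_+=\max\{t,0\}$.

**Lemma 3.1.** *For $n\ge1$, every $g\in\mathcal E_n$ is $n$-times derivate differentiable, with $g^{(i)}(x)=R^{(i)}(x)$ for $i\le n$. In particular, a Lipschitz, locally polynomial function on $[0,1]$ is infinitely often derivate differentiable.*

*Proof.* Extend $y\mapsto g[x,y]$ by the value $R'(x)$ at $x$. Near $x$ it equals $R[x,y]+(y-x)_+^nS(y)$, which is Lipschitz on a small closed interval about $x$. On the remaining closed subintervals it is a product of bounded Lipschitz functions. So it is Lipschitz on $[0,1]$. Division by $y-x$ preserves the required local form at the other points, and hence the extension belongs to $\mathcal E_{n-1}$. The lemma follows by induction and the uniqueness of the coefficients in (1.1). ∎

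**Lemma 3.2.** *Let $Y$ consist of $l+1$ of the nodes $x_0,\dots,x_n$. Suppose that the points of $Y$ are within distance $\rho>0$ of a point $s$, and at distance at least $\delta>0$ from the other nodes. Let $g(x)=(x-s)^p$ on $Y$, where $p\ge0$ is an integer, and let $g=0$ at the other nodes. Then*

$$|g[x_0,\dots,x_n]|\le C\sum_{i=0}^{\min\{l,p\}}\rho^{\,p-i}\delta^{-(n-i)},$$

*where $C\in\mathbb N$ depends only on $n$ and $p$.*

*Proof.* By Lagrange's formula, $g[x_0,\dots,x_n]$ is the divided difference on $Y$ of $(x-s)^p\prod_z(x-z)^{-1}$, where $z$ runs over the $n-l$ other nodes. On $Y$, a divided difference of order $i\le p$ of $(x-s)^p$ has absolute value at most $\binom pi\rho^{p-i}$, and those of higher order vanish. One of order $r$ of $(x-z)^{-1}$ has absolute value at most $\delta^{-r-1}$. The Leibniz rule for divided differences gives the bound. ∎

For the rest of this section, $K$ is non-Archimedean, $d>0$ is infinitely small, and $m\ge2$. The first example uses the familiar step function at a gap; compare [10].

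**Example 3.3.** Let $\chi:[0,1]\to K$ equal $0$ at infinitely small points and $1$ elsewhere. By Lemma 3.2 with $p=0$, every divided difference of $\chi$ is limited. In particular, $\chi$ has Lipschitz constant $1/d$. Hence $f(x)=x^m+d\chi(x)$ is $m$-convex and, by Lemma 3.1, infinitely often derivate differentiable.

Let $k>m$ and $1\le j\le k$. The divided differences of order $k-j$ of $f^{(j)}=(x^m)^{(j)}$ vanish, so both $f$ and $-f$ satisfy the hypotheses of $T(j,k,m)$. They cannot both be $k$-convex, since $f$ is not a polynomial. Thus every test with $k>m$ fails on $K$.

**Example 3.4.** Let $0<\delta\le1$. Partition $[0,1]$ by the equivalence relation $|x-y|\ll\delta$, choose a representative of each class, and let $s(x)$ represent the class of $x$. Put

$$\varphi_\delta(x)=x^m-(x-s(x))^m .$$

This function is locally a polynomial of degree less than $m$. When $\mathbb R\subset K$, $\delta=1$ and the representatives are real, it is the usual Taylor continuation of order $m-1$ of the real function $x^m$.

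Given finitely many nodes, there are $N\in\mathbb N$ and $0<\rho\ll\delta$ such that nodes in different classes are at least $\delta/N$ apart, and each node is within $\rho$ of its representative. Apply Lemma 3.2 to each class. If $m+1$ nodes do not all lie in one class, then $l\le m-1$ for each class, and each term $(N\rho/\delta)^{m-i}$ of the bound is infinitely small. Hence

$$\varphi_\delta[x_0,\dots,x_m]=\begin{cases}0&\text{if the nodes lie in one class,}\\ 1+\text{an infinitely small number}&\text{otherwise.}\end{cases}\tag{3.1}$$

The same lemma bounds each divided difference of order $n$ by a limited multiple of $\delta^{-n}$. So

$$|\varphi_\delta[x_0,\dots,x_n]|\le d^{-1}\delta^{-n}\qquad(n\ge0).\tag{3.2}$$

By Lemma 3.1, $f=-\varphi_1$ is infinitely often derivate differentiable with $f^{(m)}\equiv0$. By (3.1), it is $m$-definite but not $m$-convex. Thus $T(m,m,m)$ fails on $K$.

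On the fields of [14], neither a strict sign condition nor uniform bounds on the Taylor remainders can save this test.

**Theorem 3.5.** *Let $m\ge2$. On every field $\mathcal N$ there is an infinitely often derivate differentiable $f:[0,1]\to\mathcal N$ with $f^{(m)}\equiv0$ whose divided differences of order $m$ are all strictly negative. For each $n$, the derivate functions $F_{n,x}$ have a Lipschitz constant independent of $x$.*

*Proof.* Since the skeleton group is Archimedean, $d^\nu\to0$. By completeness we may define

$$f=-\sum_{\nu=0}^\infty d^{\nu^2}\varphi_{d^\nu}.$$

By (3.2), its divided differences of order $n$ are bounded by the convergent sum $M_n=\sum_\nu d^{\nu^2-n\nu-1}$.

Suppose that a function $g$ on $[0,1]$ has its divided differences of order $n$ bounded by $B_n$, for every $n$. The Lipschitz function $y\mapsto g[x,y]$ extends continuously to $x$ by completeness [14, Corollary 3.6]. By continuity, the divided differences of order $n$ of the extension are bounded by $B_{n+1}$. Induction shows that $f$ is infinitely often derivate differentiable and that $F_{n,x}$ has Lipschitz constant $M_{n+1}$.

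Distinct nodes lie in different classes for $\delta=d^\nu$ once $\nu$ is large. Hence (3.1) gives $f[x_0,\dots,x_m]<0$. If all nodes are within $d^{N}$ of a point $x$, the terms with $\nu<N$ contribute nothing, and so $|f[x_0,\dots,x_m]|\le3d^{N^2}$. By (1.2), $f^{(m)}(x)=0$. ∎

**Remark 3.6.** For $m=2$ the function is strictly concave. It has $r_1(x,y)<0$ for all $x\ne y$, and $f''\equiv0$, which contradicts [14, Proposition 4.5]. The proof of that proposition chooses $z$ with $|z-x|$ small compared with $|f''(x)|$, and this requires $f''(x)\neq0$. The proposition is correct if $f''$ is also assumed to be positive at one point, since (1.2) then excludes concavity.

One might try to generalize the condition of [14] by prescribing the sign of a higher remainder $r_n$ instead of the sign of higher divided differences. No $n\ge2$ works.

**Example 3.7.** Let $n\ge2$. For even $n$, put $f(x)=dx^2+\chi(x)$. Then

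$$r_n(x,y)=\frac{\chi(y)-\chi(x)}{(y-x)^{n+1}}\ge0.$$

For odd $n$, put $f(x)=dx^2-\varphi_1(x)$, where $\varphi_1$ is the convex function of Example 3.4 with $m=2$. Then

$$r_n(x,y)=-\frac{\varphi_1(y)-\varphi_1(x)-\varphi_1'(x)(y-x)}{(y-x)^{n+1}}\le0.$$

In both cases $f''\equiv2d>0$, and yet $f[0,\tfrac12,1]<0$.

## 4. SUBFIELDS OF THE REAL NUMBERS

By Examples 3.3 and 3.4, it remains to prove parts (2)–(4) of Theorem 1.3 for $K\subset\mathbb R$. Let $\tilde J$ be the open real interval with the same endpoints as $J$. We use two standard facts.

**(A)** If a real function $\Phi$ is differentiable on $\tilde J$ and $\Phi'$ is $(n-1)$-convex, then $\Phi$ is $n$-convex. Indeed, Rolle's theorem gives equality in the proof of Corollary 2.5, without any definiteness assumption. In particular, $(x-t)_+^s$ is $n$-convex for $s\ge1$ and $0\le n\le s+1$.

**(B)** For $n\ge2$, an $n$-convex function on $J$ extends to a continuous $n$-convex function on $\tilde J$. To see this, fix a closed subinterval and apply (2.1) with $Z$ outside it. The slopes of $F$ on the subinterval lie between two fixed slopes, so the function is Lipschitz there.

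**Proposition 4.1.** *The test $T(j,k,m)$ holds on every $K\subset\mathbb R$ if $j<m<k$. All the tests hold on $\mathbb R$.*

*Proof.* Let $j<m<k$, and let $f$ satisfy the hypotheses of the test on $J$. Its derivatives up to order $j$ are conventional by Proposition 2.3. Since $k-j\ge2$, fact (B) extends $f^{(j)}$ to a continuous $(k-j)$-convex function $G$.

The function $u=f^{(j-1)}$ is $(m-j+1)$-definite. For $x<y$ in $J$, Corollary 2.5 places $u(y)-u(x)$ between the lower and upper sums of $G$ for any partition of $[x,y]$ by points of $K$. Thus $u(y)-u(x)=\int_x^yG$. By (A), $u$ extends to a continuous $(k-j+1)$-convex function. After $j$ such steps we find that $f$ is $k$-convex.

Now let $K=\mathbb R$, with any $j,k,m$. By (1.1), $f^{(j)}$ is the $j$th Peano derivative of $f$. Being $(k-j)$-convex, it is locally bounded below. Oliver's theorem [8] states that a Peano derivative that exists throughout an interval and is bounded on one side is the ordinary derivative of the same order. So (A) applies $j$ times. ∎

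**Theorem 4.2.** *Let $m\ge2$. If $K\subset\mathbb R$ meets every nonempty perfect set, then $T(m,m,m)$ holds on $K$.*

*Proof.* Let $f$ satisfy the hypotheses of the test on $J$. We may assume that $u=-f$ is $m$-convex. Then $u^{(m)}\ge0$ by (1.2), and hence $u^{(m)}\equiv0$. By Proposition 2.3 and Lemma 2.1, $g=u^{(m-1)}$ is nondecreasing and $g'\equiv0$ on $J$.

Put $G(t)=\inf\{g(x):x\in J,\ x>t\}$ for $t\in\tilde J$. This is a nondecreasing, right continuous extension of $g$. By monotonicity and the density of $K$, we have $G'(x)=0$ for all $x\in J$. Let $\mu$ be the Stieltjes measure of $G$, and let $S\subset\tilde J$ be its support. On any open interval missing $S$, the function $u$ is a polynomial over $K$ of degree less than $m$, by Corollary 2.5. It therefore suffices to prove that $S$ is empty. Suppose that it is not.

First, $S$ has no isolated point. Such a point $p$ would be an atom of $\mu$, so $p\notin K$. On the two sides of $p$, the convex function $u^{(m-2)}$ would be given by two affine functions with coefficients in $K$ and different slopes. By (B), they take the same value at $p$. This forces $p\in K$, a contradiction.

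Next consider the Borel set

$$E=\Bigl\{t\in S:\ \limsup_{h\downarrow0}\frac{\mu((t-h,t+h))}{h}>0\Bigr\},$$

which is disjoint from $K$. The set on which the symmetric derivative of a Radon measure vanishes is null for that measure [7, Lemma 2.13]. Hence $\mu$ is carried by $E$.

If $E$ were countable, then $\mu$ would be purely atomic, and its atoms would be dense in $S$. Each of the sets

$$U_n=\{t\in S:\ \mu((t-h,t+h))>h\text{ for some }0<h<1/n\}$$

is open in $S$ and contains all the atoms. Since $S$ is locally compact and has no isolated point, Baire's theorem would make $\bigcap_nU_n\subset E$ uncountable. This contradiction shows that $E$ is uncountable.

An uncountable Borel set contains a nonempty perfect set [4, Theorem 13.6]. Such a subset of $E$ misses $K$, contrary to the hypothesis. ∎

For the converses we need real splines that take values in $K$ at all points of $K$. We arrange this by making their polynomial pieces rational. A related device is the piecewise linear function with rational data and prescribed integral in [3], which is based on an idea of Propp.

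Fix $s\ge1$, and let $V$ be the space of real polynomials of degree at most $s$. For an infinite set $A\subset\mathbb R$, let $\Gamma(A)$ be the interior of the convex cone generated by the polynomials $(X-t)^s$, $t\in A$. Any $s+1$ of these generators form a basis of $V$, so $\Gamma(A)$ is nonempty. Its elements have positive coefficient of $X^s$. The relative interior of a sum of convex sets is the sum of their relative interiors [11, Corollary 6.6.2], and so

$$\Gamma(A\cup B)=\Gamma(A)+\Gamma(B).\tag{4.1}$$

**Theorem 4.3.** *Let $m\ge2$. If $K\subset\mathbb R$ misses a nonempty perfect set, then $T(m,m,m)$ fails on $K$ for an infinitely often derivate differentiable function.*

*Proof.* The perfect set contains no rational number. Intersecting it with an interval $[n,n+1]$ and translating by an integer, we obtain a nonempty compact perfect set $C\subset(0,1)$ disjoint from $K$. Call a closed dyadic subinterval $D$ of $[0,1]$ *occupied* if it meets $C$. In that case $C\cap D$ is infinite.

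Take $s=m-1$. We assign to each occupied $D$ a polynomial $R_D\in\Gamma(C\cap D)\cap\mathbb Q[X]$, starting with any such $R_{[0,1]}$. If only one half of $D$ is occupied, that half inherits $R_D$. If both halves $D',D''$ are occupied, the open set

$$\Gamma(C\cap D')\cap\bigl(R_D-\Gamma(C\cap D'')\bigr)$$

is nonempty by (4.1). Choose a rational polynomial $R_{D'}$ in it, and put $R_{D''}=R_D-R_{D'}$.

For $x\in K\cap[0,1]$, take a generation so fine that none of its occupied intervals contains $x$. Let $f(x)$ be the sum of $R_D(x)$ over the occupied intervals of that generation to the left of $x$. This value does not depend on the generation. The function $f$ is locally a rational polynomial of degree less than $m$.

Each $R_D$ is a finite sum $\sum c\,(X-t)^{m-1}$ with $c\ge0$ and $t\in C\cap D$. Hence on any finite subset of $K\cap[0,1]$, the function $f$ agrees with a sum $\sum c\,(x-t)_+^{m-1}$ in which $\sum c$ is the leading coefficient of $R_{[0,1]}$. It follows that $f$ is $m$-convex and Lipschitz. By Lemma 3.1, it is infinitely often derivate differentiable with $f^{(m)}\equiv0$.

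Finally, $f$ vanishes near $0$ and equals $R_{[0,1]}\ne0$ near $1$. So it is not a polynomial, and $-f$ is not $m$-convex. ∎

**Theorem 4.4.** *Let $K$ be a proper subfield of $\mathbb R$, and let $2\le m\le j\le k$ with $k>m$. Then $T(j,k,m)$ fails on $K$. The counterexample can be chosen derivate differentiable to any prescribed finite order.*

*Proof.* Choose $p\in(0,1)\setminus K$, an integer $s\ge k+1$, and positive rationals $a_0<a_1<\cdots$ tending to $p$. Put $\Gamma_n=\Gamma(\mathbb Q\cap[a_n,p))$, and let

$$\Lambda=\{P\in V:\ P+(X-p)^{m-1}\in\mathbb Q[X]\}.$$

The set $\Lambda$ is dense in $V$, and each $\Gamma_n$ is an open cone. We can therefore choose $P_n\in\Gamma_n\cap\Lambda$ successively, with each $P_{n+1}$ so small that $P_n-P_{n+1}\in\Gamma_n$ and that $P_n\to0$.

The polynomial $P_n-P_{n+1}$ is rational. By Carathéodory's theorem, it is a nonnegative combination of linearly independent polynomials $(X-q)^s$ with $q\in\mathbb Q\cap[a_n,p)$. Linear independence makes the coefficients of this combination rational. Summing over $n$, we get

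$$P_0=\sum_i c_i(X-q_i)^s,$$

where the $c_i\ge0$ and $q_i\in(0,p)$ are rational, $\sum c_i<\infty$, and $q_i\to p$. On the real interval $[0,1]$, define

$$G(x)=\sum_ic_i(x-q_i)_+^s,\qquad \Phi(x)=G(x)+(x-p)_+^{m-1}.$$

Then $G$ is of class $C^{s-1}$, and $\Phi$ is Lipschitz and $m$-convex. To the left of $p$ the sum is locally finite, and to the right of $p$ the function $\Phi$ is a rational polynomial. Hence the restriction $f$ of $\Phi$ to $K\cap[0,1]$ takes values in $K$ and belongs to $\mathcal E_{s-1}$. By Lemma 3.1 it is $(s-1)$-times derivate differentiable. Since $j\ge m$, its derivative $f^{(j)}$ is the restriction of $G^{(j)}$, which is $(k-j)$-convex.

It remains to show that $f$ is not $k$-convex. Let $\psi(x)=x_+^{m-1}$, fix $u_0<\dots<u_{k-2}<0$, and put $w(x)=\prod_{i\le k-2}(x-u_i)$. For $0<u_{k-1}<u_k$ we have

$$\psi[u_0,\dots,u_k]=(\psi/w)[u_{k-1},u_k].$$

The function $\psi/w$ is positive on $(0,\infty)$ and tends to $0$ at infinity, because $k>m$. So we can choose $u_{k-1},u_k$ to make this divided difference negative. The divided differences of order $k$ of $G$ are bounded, and therefore

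$$\Phi[p+hu_0,\dots,p+hu_k]=h^{m-1-k}\psi[u_0,\dots,u_k]+O(1)<0$$

for small $h>0$. By continuity, the nodes can be moved into $\mathbb Q$ without changing the sign. ∎

Examples 3.3 and 3.4, Proposition 4.1 and Theorems 4.2–4.4 together prove parts (2)–(4) of Theorem 1.3.

**Remark 4.5.** Bernstein's classical recursion gives proper subfields of $\mathbb R$ that meet every nonempty perfect set. List these sets as $C_\alpha$, $\alpha<\mathfrak c$. Each has cardinality $\mathfrak c$, so we can choose $t_\alpha\in C_\alpha$ transcendental over $\mathbb Q(t_\beta:\beta<\alpha)$. The field generated by all the $t_\alpha$ is purely transcendental over $\mathbb Q$, and so it omits $\sqrt2$. Since $\mathbb Q$ misses a nonempty perfect set, the four classes in Theorem 1.3 are distinct.

If $K$ is any proper subfield in the third class, its complement contains a translate of $K$. Thus neither $K$ nor its complement contains a nonempty perfect set, and $K$ is not Lebesgue measurable.

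## 5. LOCAL EXTREMA OF DEFINITE FUNCTIONS

The optimality conditions in [14, Theorems 4.1 and 4.2] follow from the fact that the first nonvanishing derivative at $x_0$ determines the sign of $f(x)-f(x_0)$ near $x_0$. Examples 2.3 and 2.5 of that paper show that this can fail for conventional derivatives. For $m$-definite functions, conventional derivatives suffice up to order $m+1$.

**Theorem 5.1.** *Let $K$ be an ordered field, let $m\ge2$ and $1\le l\le m+1$, and let $f:J\to K$ be $m$-definite and $l$-times differentiable. Suppose that $f^{(l)}(x_0)$ is the first nonvanishing derivative of positive order at $x_0\in J$. Then $f(x)-f(x_0)$ has the sign of $f^{(l)}(x_0)(x-x_0)^l$ for all $x\ne x_0$ near $x_0$.*

*Proof.* The case $l=m+1$ cannot occur. Indeed, $f^{(m)}$ would have constant sign by Lemma 2.1 and would vanish at $x_0$. It would then have an extremum at $x_0$, giving $f^{(m+1)}(x_0)=0$.

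Let $l\le m$. We may assume that $x_0=0$, $f(0)=0$ and $f^{(l)}(0)>0$. By the definition of the derivative, $f^{(l-1)}(x)$ has the sign of $x$ on some interval $(-\eta,\eta)$.

Suppose that $1\le i\le l-1$ and that $f^{(i)}(x)$ has the sign of $x^{l-i}$ on this interval. The function $f^{(i-1)}$ is $(m-i+1)$-definite, and $m-i+1\ge2$. By Theorem 2.4 it is monotone on each side of $0$. It is strictly so, because its derivative vanishes only at $0$. Since $f^{(i-1)}(0)=0$, it has the sign of $x^{l-i+1}$. Descending induction finishes the proof. ∎

On a non-Archimedean field, the conclusion fails for every larger $l$.

**Example 5.2.** Let $K$ be non-Archimedean, let $d>0$ be infinitely small, and let $m\ge2$ and $l\ge m+2$. Let $J=(-\eta,\eta)$, where $\eta=\frac12\binom lm^{-1}$. Partition $J\setminus\{0\}$ by the equivalence relation $|x-y|\ll|x|$, and let $s=s(x)$ represent the class of $x$. Put $e(0)=0$ and

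$$e(x)=(x-s)^{m+2}+(m+2)s(x-s)^{m+1}\quad(x\neq0),$$

and define

$$A(x)=x^{m+2}-e(x),\qquad f(x)=2A(x)-x^l .$$

On each class, $A$ is the Taylor polynomial of order $m$ of $x^{m+2}$ at $s$. So for $x\ne0$ we have $|A^{(i)}(x)|\le d^{-1}x^2$ if $i\le m$, and $A^{(i)}(x)=0$ if $i>m$. By induction, all conventional derivatives of $A$ exist and vanish at $0$. Thus $f$ is infinitely often differentiable, and its first nonvanishing derivative at $0$ is $f^{(l)}(0)=-l!$. Nevertheless, for $x>0$,

$$f(x)\ge x^{m+2}-2e(x)>0=f(0),$$

because $|e(x)|\ll x^{m+2}$.

We check that $f$ is $m$-convex. Given nodes $x_0,\dots,x_m$, let $r=\max|x_i|$. The divided difference of $x^{m+2}$ at these nodes is

$$H=\tfrac12\Bigl(\bigl(\textstyle\sum x_i\bigr)^2+\sum x_i^2\Bigr)\ge r^2/2 .$$

That of $x^l$ equals $H$ if $l=m+2$. Otherwise its absolute value is at most $\binom lm r^3\le H$.

For a class that contains nodes and has representative $s$, Lemma 3.2 applies with $\rho\ll|s|\le2r$ and $\delta=|s|/N$ for some $N\in\mathbb N$. It bounds the contribution of that class to $e[x_0,\dots,x_m]$ by a limited multiple of $\rho^2+|s|\rho$. Hence $|e[x_0,\dots,x_m]|\ll r^2$, and

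$$f[x_0,\dots,x_m]\ge H-2\,|e[x_0,\dots,x_m]|>0 .$$
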